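\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}

\title{Optimal stationary policies for average Markov decision processes with countable states: removing uniform convergence on regular sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov decision process with countably many states and finite action sets, the optimal average cost may not be attained even if every stationary policy is ergodic. Xia, Guo and Cao proved that it is attained if, in addition, the rates and backward jumps are bounded and two steady-state series converge uniformly over all policies. We assume that the stationary policies are irreducible and nonexplosive and that the infimum over the stable ones is finite, and we give a necessary and sufficient condition for this infimum to be attained. No uniform convergence is required on a \emph{regular} set of states, which is defined by bounds computed from the rates and costs. In nondegenerate single queues with finitely many phases and bounded batches, regularity holds outside a finite set for every cost that is bounded below or independent of the action. Whenever it holds outside a finite set, stability of each policy alone gives an optimal policy. If some policies are unstable and the cost is bounded on one side, an optimal stable policy then exists unless every minimizing sequence loses all its mass at infinity. A uniformly elliptic nearest-neighbor model shows that these two conclusions fail in two dimensions.
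\end{abstract}
\textbf{Keywords}: Markov decision process, countable states, optimal stationary policy, tightness, queueing system

\section{Introduction}

A Markov decision process (MDP) with finitely many states and actions always has a deterministic stationary policy that minimizes the long-run average cost. Models of queues and inventories usually have countably many states, and there the infimum need not be attained. Ergodicity is not enough. \cite{FR68} give an example with bounded costs in which every stationary policy is ergodic and none is optimal, because a fixed fraction of the steady-state mass can be moved to infinity.

One line of work excludes this by a condition that is uniform over policies. \cite{H74} uses tightness and Lyapunov function conditions. \cite{CH92} show that, for irreducible discrete-time models, the Lyapunov function condition is equivalent to the existence of steady-state distributions that depend continuously on the policy. \cite{GR06} treat unbounded rates and costs of both signs under drift conditions. \cite{XGC20}, whose paper is our starting point, prove that the average cost is continuous on the compact space of policies. Their main result (Theorem~2 there) assumes that all policies are ergodic, that the rates and backward jumps are bounded, and that the un-normalized steady-state vector and the average cost series are summable uniformly over all policies.

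A second line of work allows unstable policies and restricts the cost. \cite{S89}, \cite{FKZ12} and \cite{Z14} take costs bounded below and impose conditions on relative discounted values. \cite{B91}, \cite{AB19} and \cite{Y19} use near-monotone or strictly unbounded costs, which penalize the escape of mass. Whether uniformity must be assumed at all is an old question. \cite{ABFGM93} ask whether positive recurrence of all stationary policies implies tightness, and \cite{AB10} take up the question for nondegenerate diffusions. For chains, the Fisher--Ross example shows that some structure is needed.

In this paper we identify such a structure. Action sets are finite, and policies are deterministic, stationary, irreducible and nonexplosive. We minimize over the stable policies, those that are ergodic with integrable cost, and assume that the infimum is finite. Roughly, a set of states is \emph{regular} if every transition across one of its states can be replaced by a comparably likely detour through that state, and the actions there have comparable speeds and rewards. The results are as follows.
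\begin{enumerate}
\item An optimal policy exists if and only if some minimizing sequence has bounded expected length and absolute cost per cycle, and satisfies a one-sided tail condition \emph{outside} a given regular set (Theorem~\ref{thm:main}).
\item If all policies are stable, the theorem of \cite{XGC20} holds with no bound on rates or jumps, and with uniform convergence only outside a regular set (Corollary~\ref{cor:stable}). If that set is cofinite, no uniformity hypothesis remains, and tightness is automatic (Theorem~\ref{thm:dom}).
\item If there is a cofinite regular set and the cost is bounded on one side, existence fails only when every minimizing sequence loses \emph{all} its mass (Corollary~\ref{cor:alt}). This needs neither stability of all policies nor near-monotonicity.
\item For nearest-neighbor models on $\mathbb Z_+^2$ with rates bounded above and below, positive recurrence of all stationary policies implies neither tightness nor existence (Theorem~\ref{thm:quad}).
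\end{enumerate}
With the empty regular set, the proof is a routine compactness argument. The new part is the treatment of infinite regular sets, which occur mainly in one-dimensional models. There we show that a profitable partial escape of mass could be amplified into a policy that beats the infimum. The distinction between partial and total escape is borrowed from the concentration-compactness method of \cite{L84}.

Section~\ref{sec:idea} compares policies that agree on one side of a state and constructs a dominating policy. Section~\ref{sec:queue} applies this to queues. Section~\ref{sec:general} proves the main theorem, Section~\ref{sec:quad} gives the two-dimensional example, and Section~\ref{sec:end} concludes.

\section{The Basic Idea}\label{sec:idea}

Let $\cS=\{0,1,\dots\}$, with a finite action set $\cA(i)$ at state $i$. Action $a$ has cost rate $f(i,a)\in\mathbb R$ and transition rates $q^a(i,j)$, $j\ne i$, with total $q^a(i)\in(0,\infty)$. The jump probabilities are $p^a(i,j)=q^a(i,j)/q^a(i)$ for $j\neq i$, and $p^a(i,i)=0$. A discrete-time model with matrix $P$ is covered by the generator $P-I$. As in \cite{XGC20}, the policy space $\cU=\prod_i\cA(i)$ is a compact metric space in which $u_n\to u$ means that, for each $i$, $u_n(i)=u(i)$ for large $n$. We write $p^u(i,j)$ and $q^u(i)$ for the quantities under action $u(i)$. The following is assumed throughout.

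\begin{assumption}\label{ass}
Under every $u\in\cU$ the process is irreducible and nonexplosive.
\end{assumption}

A policy $u$ is \emph{stable} if it is positive recurrent and its steady-state distribution satisfies $\sum_i\pi(i,u)|f(i,u(i))|<\infty$. For stable $u$ put
\[
\eta(u)=\sum_i\pi(i,u)f(i,u(i)),\qquad \eta^*=\inf\{\eta(u):u\text{ stable}\}.
\]
A policy is \emph{optimal} if it is stable and $\eta(u)=\eta^*$. When all policies are stable, this is the notion used by \cite{XGC20}. A \emph{minimizing sequence} is a sequence of stable policies with $\eta(u_n)\to\eta^*$.

Let $m(i,u)$ be the expected number of visits of the jump chain to $i$ during an excursion from $0$, with $m(0,u)=1$. Set
\[
\nu(i,u)=\frac{q^u(0)}{q^u(i)}\,m(i,u),\qquad W(u)=\sum_i\nu(i,u)\bigl(1+|f(i,u(i))|\bigr).
\]
If $u$ is recurrent, $m(\cdot,u)$ is the invariant measure of the jump chain, unique up to a factor, and $m(z,u)/m(i,u)$ is the expected number of visits to $z$ during an excursion from $i$ \citep[Section~1.7]{N97}. If $u$ is positive recurrent, $\nu(i,u)=\pi(i,u)/\pi(0,u)$ is the un-normalized steady-state vector. The first lemma is standard.

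\begin{lemma}\label{lem:cont}
$W$ is lower semicontinuous, and $W(u)<\infty$ if and only if $u$ is stable. If $u_n\to u$ and all these policies are recurrent, then $m(i,u_n)\to m(i,u)$ and $\nu(i,u_n)\to\nu(i,u)$ for each $i$.
\end{lemma}
\begin{proof}
The function $m(i,\cdot)$ is a sum of probabilities of finite paths, each depending on finitely many actions. Hence $m(i,\cdot)$ and $W$ are lower semicontinuous. On recurrent policies, the same argument for excursions from $i$ shows that $1/m(i,\cdot)$ is lower semicontinuous, which gives the convergence.

The expected total holding time of an excursion from $0$ is $\sum_i\nu(i,u)/q^u(0)$. If it is finite, nonexplosion forces the excursion to return to $0$, and $u$ is positive recurrent. For positive recurrent $u$,
\begin{equation}\label{eq:W}
W(u)=\frac{1+\sum_i\pi(i,u)|f(i,u(i))|}{\pi(0,u)} .
\end{equation}
This proves the equivalence.
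\end{proof}

We now measure how easily a transition is replaced by a detour. The probability of a path under $u$ is the product of $p^u$ over its steps. Define
\[
\ell(x,y)=\inf_{u\in\cU}\ \sup\{\text{probability under $u$ of a path from $x$ to $y$}\},\qquad \ell(x,x)=1 .
\]
Erasing loops shows that self-avoiding paths suffice. Each policy has a path of positive probability from $x$ to $y$, and that probability is constant near the policy. So $\ell(x,y)>0$ by compactness. For $y>i$, define $\ell^+(i,y)\le\ell(i,y)$ in the same way, using only paths that visit no state below $i/2$. With $\bar p(x,y)=\max_ap^a(x,y)$ and $0/0=0$, put, for $i\ge1$,
\[
\Gamma^-(i)=\sum_{x\ge i>y}\frac{\bar p(x,y)}{\ell(x,i)\,\ell(i,y)},\qquad
\Gamma^+(i)=\sum_{x\le i<y}\frac{\bar p(x,y)}{\ell(x,i)\,\ell^+(i,y)} .
\]
These sums may be infinite. Also put $\sigma(i)=\max_{a,b}q^a(i)/q^b(i)$, $D^-(i)=\{0,\dots,i-1\}$ and $D^+(i)=\{i+1,i+2,\dots\}$.

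For $D\subsetneq\cS$ and $y,z\in D$, let $G_D^u(y,z)$ be the expected number of visits to $z$, starting from $y$, before leaving $D$. It depends only on the actions in $D$. For recurrent $u$ we have
\begin{align}
m(z,u)&=\sum_{x\notin D}\sum_{y\in D}m(x,u)\,p^u(x,y)\,G_D^u(y,z), && z\in D,\label{eq:entry}\\
m(i,u)&\ge m(x,u)\,\ell(x,i), && x,i\in\cS,\label{eq:in}\\
m(z,u)&\ge m(i,u)\,\ell(i,y)\,G_D^u(y,z), && i\notin D,\ y,z\in D.\label{eq:out}
\end{align}
To get \eqref{eq:entry}, split an excursion from a state outside $D$ at its entrances into $D$. Inequality \eqref{eq:in} follows from invariance along a path. For \eqref{eq:out}, count only those excursions from $i$ that begin with a given self-avoiding path to $y$. In particular,
\begin{equation}\label{eq:local}
\ell(0,z)\le m(z,u)\le1/\ell(z,0).
\end{equation}

\begin{lemma}\label{lem:comp}
Let $i\geq1$ and fix one of the two signs. If recurrent policies $u,v$ agree on $D^\pm(i)$, then
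\[
\frac{m(z,u)}{m(i,u)}\le\Gamma^\pm(i)\,\frac{m(z,v)}{m(i,v)},\qquad z\in D^\pm(i).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:entry} to $u$ with $D=D^\pm(i)$. Bound $m(x,u)$ by \eqref{eq:in} for $u$, and bound $G_D^u=G_D^v$ by \eqref{eq:out} for $v$.
\end{proof}

Write $[u|v]_i$ for the policy that uses $u$ on $\{0,\dots,i\}$ and $v$ above $i$. If $v$ is recurrent, so is $[u|v]_i$, since it is irreducible and reaches the finite set $\{0,\dots,i\}$ almost surely from every state.

\begin{theorem}\label{thm:dom}
If every policy is recurrent, there is one policy $u^\circ$ such that
\[
m(i,u)\le\Gamma^-(i)\,\Gamma^+(i)\,m(i,u^\circ)\qquad\text{for all }i\ge1,\ u\in\cU .
\]
If every policy is positive recurrent and $\Gamma^-,\Gamma^+,\sigma$ are bounded outside a finite set, then $\sum_i\nu(i,u)$ converges uniformly on $\cU$, and the distributions $\pi(\cdot,u)$ are tight and continuous in $u$.
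\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cont}, $m(z,\cdot)$ has a maximizer $v_z$ for each $z$. Let $1\le i<z$, $u\in\cU$ and $v=[u|v_z]_i$. Lemma~\ref{lem:comp} and maximality give
\[
\frac{m(z,v_z)}{m(i,v_z)}\le\Gamma^+(i)\frac{m(z,v)}{m(i,v)}\le\Gamma^+(i)\frac{m(z,v_z)}{m(i,v)},
\]
so $m(i,v)\le\Gamma^+(i)m(i,v_z)$. Lemma~\ref{lem:comp} on $D^-(i)$, evaluated at state $0$, gives $m(i,u)\le\Gamma^-(i)m(i,v)$. Combine the two bounds and let $z\to\infty$ along a subsequence on which $v_z$ converges. The limit is $u^\circ$.

Under the further hypotheses, $\nu(i,u)\le C\nu(i,u^\circ)$ for a constant $C$, the finitely many exceptional states being covered by \eqref{eq:local}. The right side is summable. The remaining claims follow from Lemma~\ref{lem:cont} and $\pi(i,u)=\nu(i,u)/\sum_j\nu(j,u)$.
\end{proof}

\begin{remark}
In discrete time, the conclusion of the second part is equivalent to Hordijk's Lyapunov function condition \citep{CH92}. For these models, that condition therefore follows from positive recurrence of each policy.
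\end{remark}

The boundedness hypothesis cannot be relaxed to any rate of growth. The next example adapts the mechanism of \cite{FR68} to a birth-death process.

\begin{example}\label{ex:bd}
Let $K(i)\ge2$ be any unbounded sequence. Choose $1\le i_1<i_2<\cdots$ with $K(i_k)\ge2(2^k+1)$. Put $b_{i_k}=2^{-k-1}$, and $b_i=2^{-i}$ at all other states. The ordinary action has birth rate $\min(1,b_{i+1}/b_i)$ and, for $i\geq1$, death rate $\min(1,b_{i-1}/b_i)$. At $i_k$ there is a second action, which divides the death rate by $2^k+1$ and the birth rate by $2(2^k+1)$. All rates are at most $1$, $\Gamma^\pm(i)\le2$, and $\sigma(i)\le K(i)$.

Let $r(i)$ be the number of states below $i$ at which $u$ uses the second action. By detailed balance, $\nu(i,u)=b_i2^{-r(i)}$, with an extra factor $2^k+1$ if $i=i_k$ and the second action is used there. Hence
\[
\sum_i\nu(i,u)=\sum_ib_i2^{-r(i)}+1-2^{-r(\infty)}<1+\sum_ib_i<\infty .
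\]
The upper bound is approached by using the second action at all $i_k$ with $k\ge n$ and letting $n\to\infty$. Take $f(i,a)=\mathbf 1\{i=0\}$. Every policy is stable and $\eta(u)=1/\sum_i\nu(i,u)$, so no policy is optimal.
\end{example}

\section{Queueing Systems}\label{sec:queue}

The quantities $\Gamma^\pm$ can be bounded without computing any steady-state distribution.

\begin{lemma}\label{lem:queue}
Let $\delta\in(0,1]$ and $L\ge0$. Suppose that under every policy, for every $i$, there are paths from $i$ to $i+1$ and from $i+1$ to $i$ that have probability at least $\delta$ and visit no state below $i-L$. Put $\beta_k=\sup\{\bar p(x,y):|x-y|=k\}$. Then
\[
\Gamma^\pm(i)\le\sum_{k\ge1}k\,\delta^{-k}\beta_k\qquad\text{for }i>2L .
\]
\end{lemma}
\begin{proof}
By concatenating paths, each denominator in $\Gamma^\pm(i)$ is at least $\delta^{|x-y|}$. Each sum has at most $k$ terms with $|x-y|=k$.
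\end{proof}

The group-server queue of the $c/\mu$-rule problem in \cite{XGC20} is the simplest case. It is a birth-death process with arrival rate $\lambda$ and a total service rate chosen from a finite subset of $[\mu_-,\mu_+]$, where $\mu_->0$. Its cost is a holding cost $h(i)$ plus a bounded nonnegative operating cost. The lemma applies with $L=0$ and $\delta=\min(\lambda,\mu_-)/(\lambda+\mu_+)$, and $\sigma$ is bounded.

In that queue the slowest service plainly dominates all other policies. With phases there is in general no such monotonicity. Consider a queue with $d$ phases at each level, with states numbered level by level and total rates at most $\Lambda$. Call it \emph{nondegenerate} if there is $c>0$ such that, under every policy, the phases of each level communicate by transitions within that level of rate at least $c$, and adjacent levels are joined in both directions by transitions of rate at least $c$. Then $\sigma\le\Lambda/c$, and the lemma applies with $L=d$ and $\delta=(c/\Lambda)^{2d}$. Its bound is finite if the arrival and service batches are bounded or have uniformly superexponential tails, as Poisson batches with bounded means do. Subject to these conditions, the rates may depend arbitrarily on level, phase and action.

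\begin{proposition}\label{prop:queue}
Suppose that $\Gamma^-,\Gamma^+,\sigma$ are bounded outside a finite set, and that $|f(i,a)|\le H(1+|f(i,b)|)$ for some $H$ and all $i,a,b$. If every policy is stable, then the series $W(u)$ converges uniformly on $\cU$, $\eta$ is continuous, and an optimal policy exists.
\end{proposition}
\begin{proof}
The proof of Theorem~\ref{thm:dom} gives $\nu(i,u)\le C\nu(i,u^\circ)$. So each term of $W(u)$ is at most a fixed multiple of the corresponding term of $W(u^\circ)<\infty$. By Lemma~\ref{lem:cont}, $\eta(u)=\sum_i\nu(i,u)f(i,u(i))/\sum_i\nu(i,u)$ is continuous on the compact space $\cU$.
\end{proof}

Thus the uniform convergence assumed for the $c/\mu$-rule problem in \cite{XGC20} follows from stability of each policy, whatever the holding cost. When $\mu_-<\lambda$, some policies may be unstable and domination no longer helps. The next section covers this case.

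\section{More General Cases}\label{sec:general}

We now allow unstable policies, and also infinitely many states at which the above bounds fail. Write $f^-=\max(-f,0)$.

\begin{definition}
A set $R\subset\{1,2,\dots\}$ is \emph{regular} if there is $H\ge1$ such that, for all $i\in R$ and $a,b\in\cA(i)$,
\[
\Gamma^-(i),\ \Gamma^+(i),\ \sigma(i)\le H,\qquad f^-(i,a)\le H\bigl(1+|f(i,b)|\bigr).
\]
\end{definition}

The empty set is always regular. The condition on $f$ holds if $f$ is bounded below, or is an arbitrary function of the state plus a bounded term. With such costs, the queues of Section~\ref{sec:queue} have a cofinite regular set.

Lemma~\ref{lem:comp} compares measures only up to a constant factor, which does not preserve the sign of a sum with terms of both signs. We therefore need a sharper comparison at distant states. Its proof is a Doeblin-type contraction.

\begin{lemma}\label{lem:ratio}
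Suppose there is an infinite regular set $R$. For every $k$ there is $J>k$ with the following property. If recurrent policies $u,v$ agree above $k$, then $\rho=m(\cdot,v)/m(\cdot,u)$ satisfies $|\rho(z)-\rho(z')|\le1$ for all $z,z'>J$.
\end{lemma}
\begin{proof}
By \eqref{eq:local}, and by Lemma~\ref{lem:comp} at a state of $R$ above $k$, there is $B<\infty$ such that $0\le\rho\le B$ for all such pairs $u,v$. For $j\ge k$, let $\omega(j)$ be the supremum of $|\rho(z)-\rho(z')|$ over these pairs and $z,z'>j$. It decreases to a limit $\omega_\infty\leq B$, and we show that $\omega_\infty=0$.

Fix $j\ge k$ and $\delta>0$, and take $i_1\in R$ with $i_1\ge j$. Since $\Gamma^+(i_1)<\infty$, there is $j'\ge i_1$ with
\[
\sum_{x\le j,\ y>j'}\frac{\bar p(x,y)}{\ell(x,i_1)\,\ell(i_1,y)}\le\delta .
\]
Take $i\in R$ with $i>2j'$, put $D=\{y:y>j',\ y\ne i\}$, and let $z>i$. For $x\notin D$ define
\[
\alpha_x=\frac{m(x,u)}{m(z,u)}\sum_{y\in D}p^u(x,y)\,G_D^u(y,z).
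\]
These weights sum to $1$ by \eqref{eq:entry}. Applying \eqref{eq:in} and \eqref{eq:out} at $i_1\notin D$ gives
\begin{equation}\label{eq:far}
\sum_{x\le j}\frac{m(x,u)}{m(z,u)}\sum_{y\in D}\bar p(x,y)\,G_D^u(y,z)\le\delta .
\end{equation}

Next we show that $\alpha_i\ge1/H$. Let $E=\sum_{y\in D}p^u(i,y)G_D^u(y,z)$. A self-avoiding path from $i$ that visits no state below $i/2$ stays in $D$ after its starting point, and $D^+(i)\subset D$. Hence $E\ge\ell^+(i,y)G^u_{D^+(i)}(y,z)$ for each $y>i$. By \eqref{eq:entry} for $D^+(i)$ and \eqref{eq:in}, we get $m(z,u)\le\Gamma^+(i)m(i,u)E$, as required.

Now apply \eqref{eq:entry} to $v$ and $D$, and divide by $m(z,u)$. We have $G_D^v=G_D^u$. Each $x\notin D$ with $x>j$ contributes $\alpha_x\rho(x)$. By \eqref{eq:far}, the states $x\le j$ contribute a number in $[0,B\delta]$, and $\rho(i)\sum_{x\le j}\alpha_x$ lies in the same interval. Therefore
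\[
\Bigl|\rho(z)-\rho(i)-\sum_{j<x\le j'}\alpha_x\bigl(\rho(x)-\rho(i)\bigr)\Bigr|\le B\delta .
\]
The weights in this sum total at most $1-1/H$. The differences $\rho(x)-\rho(i)$ lie in an interval that contains $0$, has length at most $\omega(j)$, and does not depend on $z$. Thus
\[
\omega_\infty\le\omega(i)\le(1-1/H)\,\omega(j)+2B\delta .
\]
Letting $\delta\to0$ and then $j\to\infty$ gives $\omega_\infty=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\eta^*$ be finite, and let $R$ be a regular set. An optimal policy exists if and only if some minimizing sequence $(u_n)$ satisfies
\begin{enumerate}
\item[(a)] $\displaystyle\sup_nW(u_n)<\infty$;
\item[(b)] $\displaystyle\limsup_{N\to\infty}\ \liminf_{n\to\infty}\sum_{i>N,\ i\notin R}\nu(i,u_n)\bigl[f(i,u_n(i))-\eta(u_n)\bigr]\ge0$.
\end{enumerate}
Every limit point of such a sequence is optimal. Condition (a) may be omitted if every policy is stable, and condition (b) is automatic if $R$ is cofinite.
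\end{theorem}

\begin{proof}
If $u$ is optimal, the constant sequence satisfies (a) and (b). If $R$ is cofinite, the sum in (b) is empty for large $N$.

\emph{Step 1: the limit policy.} Suppose (a) and (b) hold, with $W(u_n)\le C$. Both conditions pass to subsequences, so we may assume that $u_n\to u$ and $u_n(0)=u(0)$ for all $n$. By Lemma~\ref{lem:cont}, $u$ is stable, and $m(\cdot,u_n)$ and $\nu(\cdot,u_n)$ converge pointwise to $m(\cdot,u)$ and $\nu(\cdot,u)$. Put $\kappa=1+\sup_n|\eta(u_n)|$. For stable $v$ define
\[
g(z,v)=\nu(z,v)\bigl[f(z,v(z))-\eta^*\bigr],\qquad
\Phi(v)=\sum_zg(z,v)=\frac{\eta(v)-\eta^*}{\pi(0,v)}\ge0 .
\]
Then $\sum_z|g(z,v)|\le\kappa W(v)$. Since $1/\pi(0,u_n)\le C$, we have $\Phi(u_n)\to0$. Assume, for a contradiction, that $\Delta:=\Phi(u)>0$. Choose $i_0$ with
\begin{equation}\label{eq:i0}
\sum_{z>i_0}|g(z,u)|<\frac{\Delta}{4H^2}.
\end{equation}

\emph{Step 2: amplification.} We claim that if $R$ is infinite, then
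\begin{equation}\label{eq:claim}
m(i,u_n)\le B\,m(i,u)\quad\text{for all $n$ and all $i\in R$ with $i\ge i_0$},
\end{equation}
where $B=4H^2(H^2+1)\kappa C/\Delta$. The idea is that late policies $u_k$ gain about $\Delta$ per cycle at distant states. If $u_n$ put much more weight on $i$ than $u$ does, then using $u_n$ up to $i$ and $u_k$ above $i$ would multiply this gain and make $\Phi$ negative.

Fix $n$ and $i$ as in \eqref{eq:claim}. Put $v_k=[u_n|u_k]_i$, which is recurrent, and let
\[
\rho_k(z)=\frac{m(z,v_k)}{m(z,u_k)},\qquad s_k=\rho_k(i).
\]
Apply Lemma~\ref{lem:comp} to $v_k$ and $u_n$ on $D^-(i)$, first at state $0$ in both orders and then at a general state. This gives
\begin{equation}\label{eq:head}
H^{-1}\le\frac{m(i,v_k)}{m(i,u_n)}\le H,\qquad m(z,v_k)\le H^2m(z,u_n)\quad(z\le i).
\end{equation}
Applied to $v_k$ and $u_k$ on $D^+(i)$, the lemma gives
\begin{equation}\label{eq:tail}
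s_k/H\le\rho_k(z)\le Hs_k\qquad(z>i).
\end{equation}
All these policies use the same action at $0$. So whenever two of them agree at $z$, the ratio of their values of $\nu$ at $z$ equals the ratio of their values of $m$. Hence $W(v_k)<\infty$, so $v_k$ is stable, and $g(z,v_k)=\rho_k(z)g(z,u_k)$ for $z>i$.

By Lemma~\ref{lem:ratio} there is $J>i$, independent of $k$, such that $|\rho_k(z)-\rho_k(J+1)|\le1$ for $z>J$. Split $\Phi(v_k)$ over $z\le i$, $i<z\le J$ and $z>J$. By \eqref{eq:head} and \eqref{eq:tail},
\[
0\le\Phi(v_k)\le H^2\kappa C+Hs_k\sum_{i<z\le J}|g(z,u_k)|+\rho_k(J+1)\sum_{z>J}g(z,u_k)+\kappa C .
\]
By \eqref{eq:i0}, the first sum is at most $\Delta/(4H^2)$ for large $k$. The second sum equals $\Phi(u_k)-\sum_{z\le J}g(z,u_k)$, which tends to $-\sum_{z\le J}g(z,u)\le-3\Delta/4$. It is thus at most $-\Delta/2$ for large $k$. Using $\rho_k(J+1)\ge s_k/H$, we obtain
\[
0\le(H^2+1)\kappa C+\frac{s_k\Delta}{4H}-\frac{s_k\Delta}{2H},
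\]
that is, $Hs_k\le B$. By \eqref{eq:head}, $m(i,u_n)\le Hs_k\,m(i,u_k)\le B\,m(i,u_k)$. Letting $k\to\infty$ proves \eqref{eq:claim}.

\emph{Step 3: passage to the limit.} Put $t_n(i)=\nu(i,u_n)[f(i,u_n(i))-\eta(u_n)]$. Then $\sum_it_n(i)=0$, and $t_n(i)\to g(i,u)$ for each $i$. If $R$ is infinite, \eqref{eq:claim} and the bounds on $\sigma$ and $f^-$ give
\[
t_n(i)\ge-BH^2\kappa\,\nu(i,u)\bigl(1+|f(i,u(i))|\bigr),\qquad i\in R,\ i\ge i_0 .
\]
Since $W(u)<\infty$, there are $\epsilon_N\to0$ such that $\sum_{i>N,\,i\in R}t_n(i)\ge-\epsilon_N$ for all $n$ and large $N$. This is also true, trivially, if $R$ is finite. Hence
\[
0\ge\sum_{i\le N}g(i,u)-\epsilon_N+\liminf_{n\to\infty}\sum_{i>N,\ i\notin R}t_n(i).
\]
Taking the upper limit in $N$ and using (b) gives $\Delta\le0$, a contradiction. So $u$ is optimal.

\emph{Step 4: all policies stable.} If $R$ is finite, Step~2 is not needed, and Step~3 uses (a) only through the stability of $u$, which now holds by hypothesis.

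If $R$ is infinite, we show that $W$ is bounded on $\cU$, so that (a) holds. The closed sets $\{W\le k\}$, $k\geq1$, cover $\cU$. By Baire's theorem there are a policy $v_0$ and a state $j$ such that $W$ is bounded on the policies that agree with $v_0$ up to $j$. Take $i\in R$ with $i\ge j$. For any $v$ and $v'=[v_0|v]_i$, Lemma~\ref{lem:comp} and \eqref{eq:local} give
\[
\nu(z,v)\le\frac{H\sigma(0)}{\ell(0,i)\,\ell(i,0)}\,\nu(z,v'),\qquad z>i .
\]
The terms of $W(v)$ with $z\le i$ are bounded by \eqref{eq:local}. So $\sup_vW(v)<\infty$.
\end{proof}

\begin{corollary}\label{cor:stable}
Suppose that every policy is stable, $\eta^*$ is finite, and $R$ is regular. If the series
\[
\sum_{i\notin R}\nu(i,u)\qquad\text{and}\qquad\sum_{i\notin R}\pi(i,u)f(i,u(i))
\]
converge uniformly on $\cU$, then an optimal policy exists.
\end{corollary}
\begin{proof}
The number $C_0=\sup_u\sum_i\nu(i,u)$ is finite. For finite $R$ this follows from the hypothesis and \eqref{eq:local}, and for infinite $R$ from Step~4. Along any minimizing sequence, the absolute value of the sum in (b) is at most
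\[
C_0\Bigl|\sum_{i>N,\ i\notin R}\pi(i,u_n)f(i,u_n(i))\Bigr|+|\eta(u_n)|\sum_{i>N,\ i\notin R}\nu(i,u_n),
\]
which tends to $0$ uniformly in $n$.
\end{proof}

\begin{remark}
With $R=\emptyset$, Corollary~\ref{cor:stable} is Theorem~2 of \cite{XGC20} without their Assumption~2 of bounded rates and bounded backward jumps. In this case the proof uses only convergence of the series defining $\eta$, so it also applies if that series converges conditionally. With $R$ cofinite, their Assumption~3 of uniform convergence disappears as well.
\end{remark}

\begin{corollary}\label{cor:alt}
Suppose that there is a cofinite regular set, $\eta^*$ is finite, and $f$ is bounded below or bounded above. Then exactly one of the following holds:
\begin{enumerate}
\item[(i)] an optimal policy exists;
\item[(ii)] $\pi(i,u_n)\to0$ for every state $i$ and every minimizing sequence $(u_n)$.
\end{enumerate}
\end{corollary}
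\begin{proof}
A constant sequence shows that (i) excludes (ii). Suppose (ii) fails. By \eqref{eq:local}, $\pi(i,u)/\pi(0,u)$ is bounded in $u$ for each $i$. So some minimizing sequence has $\inf_n\pi(0,u_n)>0$. Since $f$ is bounded on one side and $\eta(u_n)$ is bounded, $\sum_i\pi(i,u_n)|f(i,u_n(i))|$ is bounded. Then (a) holds by \eqref{eq:W}.
\end{proof}

Example~\ref{ex:bd} shows that Theorem~\ref{thm:main} and both corollaries become false if the constant $H$ is replaced by any unbounded function $K(i)\ge2$.

\begin{example}
In the group-server queue, let the rates $\mu_-<\lambda<\mu_+$ be available at every state $i\ge1$, so that some policies are unstable. If $h$ is bounded below and $\eta^*$ is finite, an optimal policy exists exactly when the probability of an empty system stays away from $0$ along some minimizing sequence. Alternative (ii) does occur. For $h(i)=1/(i+1)$ and zero operating cost, serving slowly up to a high threshold and quickly above it shows that $\eta^*=0$, which is not attained.

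For a cost unbounded on both sides, let $h(i)=-i$ for odd $i$ and $h(i)=2i\mu_+/\lambda$ for even $i$. Since $\pi(i,u)\le(\mu_+/\lambda)\pi(i+1,u)$, every stable policy satisfies $\sum\pi h^-\le\frac12\sum\pi h^+$. Hence $\sum_i i\,\pi(i,u)\le\sum\pi|h|\le3\eta(u)$. The fastest policy is stable, so $\eta^*$ is finite. Along a minimizing sequence the mean queue length is bounded, so $\pi(0,u_n)$ stays away from $0$ by \eqref{eq:local}. Thus (a) holds by \eqref{eq:W}, and an optimal policy exists.
\end{example}

\section{A Counterexample in Two Dimensions}\label{sec:quad}

Example~\ref{ex:bd} uses rates that tend to zero. One might hope that rates bounded above and below would give the conclusions of Section~\ref{sec:queue} in any dimension. This fails already for two queues.

\begin{theorem}\label{thm:quad}
There is an MDP on $\mathbb Z_+^2$ with two actions and only nearest-neighbor transitions, with every nearest-neighbor rate between two positive constants, such that:
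\begin{enumerate}
\item[(i)] every stationary policy, deterministic or randomized, is positive recurrent, and the mean return times to the origin are uniformly bounded;
\item[(ii)] the distributions $\pi(\cdot,u)$, $u\in\cU$, are not tight;
\item[(iii)] for some bounded cost depending only on the state, no policy in $\cU$ is optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
We place a sequence of traps in the quadrant. The controller can steer toward any one of them, and a Lyapunov function bounds the total time spent in all of them.

\emph{Step 1: a height function.} Write $z=(x,y)$ and $s=x+y$. Let $n$ range over the numbers $100\cdot2^k$, $k\ge0$, and put
\begin{gather*}
\psi_n(z)=\min\{s-20n,\ 15n+x-2y,\ 15n+y-2x\},\\
\varphi(z)=\max\Bigl\{s,\ \sup_n32\min\bigl(n,\,n+\psi_n(z)\bigr)\Bigr\}.
\end{gather*}
Let $P_n=\{\psi_n\ge0\}$ and $T_n=\{\psi_n>-n\}$. The $n$th term of the supremum is nonpositive outside $T_n$. On $T_n$ we have
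\begin{equation}\label{eq:T}
19n<s<32n,\qquad 7n<x,y<16n,
\end{equation}
so distinct sets $T_n$ are at distance more than $2$. The function $\varphi$ is integer valued and changes by at most $64$ between neighbors. Since $s\le30n$ on $P_n$, it equals $32n$ on $P_n$ and is smaller at all outside neighbors of $P_n$. Call a point of $P_n$ \emph{interior} if all its neighbors lie in $P_n$, and a \emph{rim} point otherwise.

Every non-interior $z\ne0$ has a neighbor $z^-$ with $\varphi(z^-)<\varphi(z)$. This is clear for rim points. If $z\notin P_n$ lies in or next to $T_n$, take a linear form attaining $\psi_n(z)$. A step left or a step down lowers both this form and $s$, and hence lowers $\varphi$. At all other points, $\varphi=s$ at $z$ and at its neighbors.

\emph{Step 2: the rates.} Let $M=1000$, $\epsilon=M^{-66}$ and $\xi=M^\varphi$. The actions are $a=(1,0)$ and $a=(0,1)$. Call $a$ \emph{uphill} at $z$ if $\varphi(z+a)>\varphi(z)$. The origin has rate $1$ to each of its two neighbors. At a non-interior $z\ne0$, give every neighbor rate $\epsilon$, and put
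\[
\gamma(z)=1+\epsilon\sum_{z'\sim z}\Bigl(\frac{\xi(z')}{\xi(z)}-1\Bigr),\qquad\text{so that }|\gamma(z)-1|\le4M^{-2}.
\]
Add the rate $\gamma(z)\xi(z)/(\xi(z)-\xi(z^-))$ toward $z^-$. If $a$ is uphill, also add the rate $\xi(z)/(\xi(z+a)-\xi(z))$ toward $z+a$. The rate toward $z^-$ is at least $1/2$, the total rate is at most $2$, and the generator satisfies
\begin{equation}\label{eq:harm}
\mathcal L^a\xi(z)=\begin{cases}0,&a\text{ uphill at }z,\\-\xi(z),&\text{otherwise.}\end{cases}
\end{equation}
No action is uphill at a rim point.

On $P_n$ let $d(z)=|x-11n|+|y-11n|$. One has $\{d\le2n\}\subset P_n\subset\{d\le8n\}$. At an interior point, under both actions, the neighbors with larger $d$ share a total rate $1$ equally, and those with smaller $d$ share a total rate $\theta_n\in[2,M^{32}]$ equally. Until the process leaves the interior, $d$ is a birth-death process with rates $1$ and $\theta_n$. For such a process the mean passage time from $j$ to $j+1$ is $\sum_{l=0}^j\theta_n^l$.

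Let $\tau(z)$ be the mean time to leave the interior, with $\tau=0$ at non-interior points. At the center $(11n,11n)$, $\tau$ is continuous in $\theta_n$. It is at most $2^{8n+1}$ when $\theta_n=2$, and at least $M^{32(2n-1)}$ when $\theta_n=M^{32}$. Choose $\theta_n$ so that it equals $M^{32n}$. From any interior point, the mean time to reach the center or the rim is at most $8n$. From a point with $d<2n$, the gambler's ruin formula shows that the center is reached before $\{d=2n\}$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:trap}
\tau\le2M^{32n}\ \text{ on }P_n,\qquad\tau\ge\tfrac12M^{32n}\ \text{ on }\{d<2n\}.
\end{equation}
All nearest-neighbor rates lie in $[\epsilon,M^{32}]$.

\emph{Step 3: stability.} Let $V=\tau+4\xi+5\sqrt\xi$. At an interior point, $\xi$ has the same value at all neighbors, so $\mathcal L^aV=\mathcal L^a\tau=-1$. At any other $z\ne0$,
\[
\mathcal L^a\sqrt\xi\,(z)=\frac{\mathcal L^a\xi(z)-\sum_{z'\sim z}q^a(z,z')\bigl(\sqrt{\xi(z')}-\sqrt{\xi(z)}\bigr)^2}{2\sqrt{\xi(z)}}
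\le-\frac{(1-M^{-1/2})^2}{4}\le-\frac15,
\]
where we kept only the term $z'=z^-$ and used $\xi\ge1$. At such a point $\mathcal L^a\tau=0$, unless it is a rim point, where $\mathcal L^a\tau\le4\xi=-4\mathcal L^a\xi$ by \eqref{eq:harm} and \eqref{eq:trap}. So $\mathcal L^aV\le-1$ off the origin for both actions. By Dynkin's formula, the mean time to reach the origin from $z$ is at most $V(z)$ under every stationary policy. This proves (i).

\emph{Step 4: steering to a trap.} Let $v_n$ use $(1,0)$ when $x<10n$ and $(0,1)$ otherwise. Call a step an \emph{error} if it is not $z\to z+v_n(z)$. Consider paths from $(1,0)$ with $s<20n$ before their last point. Call such a path \emph{good} if, for every $j$, at most $j/100$ of its first $j$ steps are errors.

After $j$ steps of a good path, $s\ge1+0.98j$. So the path avoids the origin and has at most $21n$ steps and $0.21n$ errors. Only errors can increase $(x-10n)^++(y-10n)^+$, so $x,y\le10.21n$. Until $x$ first reaches $10n$ we have $y\le j/100\le x/4$, and afterwards $x\ge9n$. By \eqref{eq:T}, the path meets no $T_{n'}$ with $n'\ne n$. Moreover $\psi_n=s-20n$ along it. Thus $\varphi=\max\{s,32(s-19n)\}$ on good paths, and this is strictly increasing in $s$. A good path ending at a point $z$ with $s<20n$ remains good when a non-error step is appended. Hence $v_n(z)$ is uphill at $z$.

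By \eqref{eq:harm}, the Doob transform $\tilde p(z,z')=p^{v_n}(z,z')\xi(z')/\xi(z)$ is a probability distribution at each such $z$. It is proportional to the weights $q^{v_n(z)}(z,z')\xi(z')/\xi(z)$. The non-error step has weight at least $1$, and the errors have total weight at most $4M^{-2}+\gamma(z)/(M-1)\le1/500$. So, while the path is good, its errors under $\tilde p$ are dominated by independent Bernoulli variables of mean $1/500$. By the maximal inequality for sample means, the probability that a sample mean of these variables ever exceeds $1/100$ is at most $1/5$.

The good paths that reach $s=20n$ therefore have total $\tilde p$-probability at least $4/5$. Along each of them $\xi$ goes from $M$ to $M^{32n}$, so their total probability under $v_n$ is at least $\frac45M^{1-32n}\ge M^{-32n}$. They end at rim points with $d=2n$, from which the next jump enters $\{d<2n\}$ with probability at least $\epsilon/2$. By \eqref{eq:trap}, an excursion from the origin spends in $P_n$ an expected time of at least
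\[
\frac12\cdot M^{-32n}\cdot\frac\epsilon2\cdot\frac{M^{32n}}2=\frac\epsilon8 .
\]
Mean excursion lengths are bounded by (i), so $\inf_n\pi(P_n,v_n)>0$. The sets $P_n$ are disjoint, which proves (ii).

\emph{Step 5: the cost.} By the theorem of \cite{J64}, a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it. If every bounded state cost had an optimal policy, this would apply to the closed convex hull of $\{\pi(\cdot,u):u\in\cU\}$ in the space of summable functions on $\mathbb Z_+^2$. In that space weakly compact sets are norm compact by Schur's theorem, and hence tight. This contradicts (ii) and proves (iii).
\end{proof}

The rates are bounded, so uniformization gives the same example in discrete time.

\section{Conclusion}\label{sec:end}

For irreducible nonexplosive MDPs with finite action sets and a finite optimal value, we have characterized when the average cost attains its infimum over the stable stationary policies. The condition concerns one minimizing sequence and imposes no tail estimate on a regular set. It contains the existence theorem of \cite{XGC20} and removes its bounds on rates and jumps. For nondegenerate single queues with finitely many phases and bounded batches, positive recurrence of each policy implies tightness, whereas for two queues it does not. It remains to find classes of networks for which the one-dimensional conclusions hold, and to compare the optimal stable policy with history-dependent policies when some stationary policies are unstable.

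\begin{thebibliography}{99}

\bibitem[Arapostathis and Borkar(2010)]{AB10}
A. Arapostathis and V.~S. Borkar. Uniform recurrence properties of controlled diffusions and applications to optimal control. \emph{SIAM J. Control Optim.} 48, 4181--4223, 2010.

\bibitem[Arapostathis and Borkar(2019)]{AB19}
A. Arapostathis and V.~S. Borkar. Average cost optimal control under weak ergodicity hypotheses: Relative value iterations. arXiv:1902.01048, 2019.

\bibitem[Arapostathis et~al.(1993)]{ABFGM93}
A. Arapostathis, V.~S. Borkar, E. Fern\'andez-Gaucherand, M.~K. Ghosh and S.~I. Marcus. Discrete-time controlled Markov processes with average cost criterion: A survey. \emph{SIAM J. Control Optim.} 31, 282--344, 1993.

\bibitem[Borkar(1991)]{B91}
V.~S. Borkar. \emph{Topics in Controlled Markov Chains}. Pitman Research Notes in Mathematics 240, Longman, 1991.

\bibitem[Cavazos-Cadena and Hern\'andez-Lerma(1992)]{CH92}
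R. Cavazos-Cadena and O. Hern\'andez-Lerma. Equivalence of Lyapunov stability criteria in a class of Markov decision processes. \emph{Appl. Math. Optim.} 26, 113--137, 1992.

\bibitem[Feinberg et~al.(2012)]{FKZ12}
E.~A. Feinberg, P.~O. Kasyanov and N.~V. Zadoianchuk. Average cost Markov decision processes with weakly continuous transition probabilities. \emph{Math. Oper. Res.} 37, 591--607, 2012.

\bibitem[Fisher and Ross(1968)]{FR68}
L. Fisher and S.~M. Ross. An example in denumerable decision processes. \emph{Ann. Math. Statist.} 39, 674--675, 1968.

\bibitem[Guo and Rieder(2006)]{GR06}
X. Guo and U. Rieder. Average optimality for continuous-time Markov decision processes in Polish spaces. \emph{Ann. Appl. Probab.} 16, 730--756, 2006.

\bibitem[Hordijk(1974)]{H74}
A. Hordijk. \emph{Dynamic Programming and Markov Potential Theory}. Mathematical Centre Tract 51, Amsterdam, 1974.

\bibitem[James(1964)]{J64}
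R.~C. James. Weakly compact sets. \emph{Trans. Amer. Math. Soc.} 113, 129--140, 1964.

\bibitem[Lions(1984)]{L84}
P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1, 109--145, 1984.

\bibitem[Norris(1997)]{N97}
J.~R. Norris. \emph{Markov Chains}. Cambridge University Press, 1997.

\bibitem[Sennott(1989)]{S89}
L.~I. Sennott. Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs. \emph{Oper. Res.} 37, 626--633, 1989.

\bibitem[Xia et~al.(2020)]{XGC20}
L. Xia, X. Guo and X.-R. Cao. On the existence of optimal stationary policies for average Markov decision processes with countable states. arXiv:2007.01602, 2020.

\bibitem[Yu(2019)]{Y19}
H. Yu. On the minimum pair approach for average-cost Markov decision processes with countable discrete action spaces and strictly unbounded costs. arXiv:1902.10685, 2019.

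\bibitem[Zhang(2014)]{Z14}
Y. Zhang. Average optimality for continuous-time Markov decision processes under weak continuity conditions. arXiv:1401.4856, 2014.

\end{thebibliography}
\end{document}
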